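# The Cost of Demand-Independent Approximate Targeting Groups in Online Ad Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many targeting groups are needed to bid well for $N$ ad campaigns with overlapping targeting criteria. The optimal strategy of Tillberg, Marbach and Mazumdar uses up to $2^N-1$ groups, and they ask for an approximation with fewer. We consider $M$ approximate groups that are fixed before the impression requirements are known. The group of a request governs which single campaign it is offered to, and at what bid. We show that every such grouping, even a randomized one, has a worst-case cost ratio of at least $N/(e\ln(eM))$, already for linear supply curves. This bound is tight, including the constant $e$, when $\ln N\ll\ln M\ll N$. For groupings that are partitions, we determine the number of groups needed for every cost ratio, up to a factor $4N^2$. If the supply curves have a common shape and are known in advance, the worst-case loss, measured in extra traffic, falls to $\Theta(\sqrt{N/\ln M})$ for $N^{30}\le M\le 2^N$.

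## 1 Introduction

Much of online advertising is sold one ad space at a time, through auctions at an ad exchange. Advertisers usually leave the bidding to a demand side platform (DSP). For each campaign, the DSP must deliver an agreed number of impressions that match the campaign's targeting criteria, and it wants to pay as little as possible for them. When the criteria overlap, the campaigns draw on the same supply and must be planned together.

Tillberg, Marbach and Mazumdar [11] solved this problem for continuous supply curves by sorting bid requests into *targeting groups*. Two requests are in the same group if they match the same campaigns. The groups are built once, from the criteria. In each decision period the DSP computes allocation probabilities and bids for every group, and it serves a request by looking up its group.

With $N$ campaigns there can be $2^N-1$ groups, and a DSP may run hundreds of campaigns [8]. The authors of [11] therefore suggest using a smaller number of approximate targeting groups, and leave this as a direction for research (Sections 9.6 and 10 of their paper).

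In this paper we determine how far this approach can go. Since [11] does not define approximate groups, we use a definition that keeps two features of the exact ones. First, the groups do not depend on the impression requirements. Second, the campaign and the bid for a request are drawn on the basis of its group alone. The *loss* of a grouping is the factor by which traffic has to grow before the DSP can match the optimal cost. For linear supply curves, this is the factor by which the cost grows.

Our contributions are the following.

a) We prove that every grouping with $M$ groups has worst-case loss at least $N/(e\ln(eM))$, and that linear supply curves suffice for this. We construct randomized groupings with loss $(1+o(1))N/(e\ln M)$ on all supply curves, when $\ln N\ll \ln M\ll N$. For general continuous supply curves, knowing the curves in advance does not improve the lower bound.

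b) We prove that the smallest partition with worst-case loss at most $t+1$, where $0\le t<N$, has $2^{N+t}/\binom{N+t}{t}$ groups, up to a factor $2N$ in either direction. In particular, a partition with $2^{o(N)}$ groups is asymptotically no better than a single group.

c) For supply curves that have a common shape and are known in advance, we prove that the worst-case loss of the best grouping is $\Theta(\sqrt{N/\ln M})$, for $N^{30}\le M\le 2^N$.

Result c) shows why a) needs a new argument: within this range, no single distribution of requests with a common price curve forces more than a square-root loss. We use a random family of instances instead, and control all its scales at once with a maximal inequality for martingales.

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 treats partitions, where the source of the loss is easiest to see. Section 6 gives our two main tools, Section 7 the constructions, and Section 8 the general results. Section 9 discusses their scope. All proofs are in the appendices.

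## 2 Related Work

The closest work falls into three categories. We then list the techniques that we borrow.

*Bidding with exact groups:* Our model is that of [11]. Kinnear, Mazumdar and Marbach [8] extend it to deadlines and time-varying supply, and reduce it to a convex program. Both papers use the exact targeting groups.

*Aggregation for a given instance:* Walsh et al. [12] merge ad inventory into abstract channels by column and constraint generation, and evaluate the result numerically. Their channels are computed for the optimization problem at hand. Our groups must serve all impression requirements.

*Signaling with few signals:* A grouping can be viewed as a signaling scheme, and the quantity $h_K(v)$ of Section 6 is then its welfare. Dughmi, Immorlica and Roth [5] observe that $N$ signals suffice when the valuations of $N$ bidders are known. For unknown geometric valuations they give short signals with additive guarantees.

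The closest lower bound that we know of is due to Badanidiyuru, Bhawalkar and Xu [1, Theorem 4.1]. For independent binary targeting and independent values, they show that $2^{o(N^{1/4})}$ signals cannot guarantee a constant fraction of the optimal revenue. They prove this by bounding welfare. The lower bound in our Proposition 4 uses an instance of their kind, and raises the exponent for welfare from $N^{1/4}$ to $N$. The same proposition gives a matching construction for arbitrarily correlated targeting. We are not aware of earlier counterparts of results a) and b).

*Techniques:* The counting bound in Appendix B is a weak form of a theorem of Füredi and Tuza [6], and the matching covering is in the spirit of asymmetric covering codes [3]. Geometrically growing weights are familiar from augmented indexing reductions [7]. Lemma 3 is a variant of Doob's $L\log L$ inequality, proved by Burkholder's method of special functions [2]. We also use random covering and standard information inequalities [4], a threshold argument modeled on prophet inequalities [10], and Newman's reduction of shared randomness [9].

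## 3 Second Price Auction

A stream of bid requests is described by a *supply curve* $D:[0,\infty)\to[0,\infty)$, which is non-decreasing and right-continuous. A DSP that bids $b$ on the whole stream wins $D(b)$ impressions. The winner pays the highest competing bid, so the total cost is
$$c(b)=bD(b)-F(b),\qquad\text{where } F(b)=\int_0^bD(y)\,dy .$$
As $D$ is non-decreasing, for all $p,b\ge0$ we have
$$pD(b)-c(b)=F(b)+(p-b)D(b)\le F(p),\tag{1}$$
with equality for $b=p$. Thus $F(p)$ is the largest surplus available to a bidder who values an impression at $p$.

## 4 Problem Definition

### 4.1 Campaigns and Supply Curves

Let $[N]=\{1,\dots,N\}$ be the set of campaigns. Campaign $i$ requires $I_i\ge0$ impressions in the decision period. The *type* of a request is the nonempty set $B\subseteq[N]$ of campaigns that it matches. The types are the exact targeting groups. All $2^N-1$ of them occur if, for example, requests have $N$ binary properties and campaign $i$ targets property $i$.

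Type $B$ has a supply curve $D_B$, with $c_B$ and $F_B$ defined as above. We write $D=(D_B)_B$. The curves are *proportional* if $D_B=w_BD_0$ for volumes $w_B\ge0$ and a common supply curve $D_0\not\equiv0$. They are *linear* if in addition $D_0(b)=b$.

### 4.2 Approximate Targeting Groups

**Definition 1.** A *grouping* $K$ with $M$ groups places a request of type $B$ in group $g\in[M]$ with probability $K(g|B)$. Groups may be unused. The grouping is a *partition* if all these probabilities are 0 or 1.

The online algorithm is that of [11, Section 4.7]. For a request in group $g$, the DSP draws campaign $i$ and bid $b$ with probability $\gamma_{i,g}(b)$. It submits the bid if the request matches campaign $i$. Otherwise it skips the request at no cost.

### 4.3 Optimization Problem

A *$K$-strategy* is a finitely supported family $\gamma_{i,g}(b)\ge0$ with $\sum_{i,b}\gamma_{i,g}(b)\le1$ for every $g$. Mixed bidding is thus allowed. The optimal cost $C_K(I;D)$ is the infimum of
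$$\sum_{i,g,b}\gamma_{i,g}(b)\sum_{B\ni i}K(g|B)\,c_B(b)$$
over all $K$-strategies such that
$$\sum_{g,b}\gamma_{i,g}(b)\sum_{B\ni i}K(g|B)\,D_B(b)\ge I_i,\qquad i\in[N].$$
It is infinite if there is no such strategy. We write $C(I;D)$ for the optimal cost when each type has its own group. This is the mixed bidding problem of [11].

### 4.4 Loss of a Grouping

**Definition 2.** The *loss* of $K$ on the curves $D$ is
$$L(K,D)=\inf\{\alpha\ge1:\ C_K(I;\alpha D)\le C(I;D)\text{ for all }I\}.$$
The *worst-case loss* is $L(K)=\sup_DL(K,D)$.

For linear curves, the bid $b/\alpha$ under $\alpha D$ wins as much as the bid $b$ under $D$, at $1/\alpha$ times the cost. Hence $C_K(I;\alpha D)=C_K(I;D)/\alpha$. In this case $L(K,D)$ is the worst ratio of $C_K(I;D)$ to $C(I;D)$ over all requirements $I$.

## 5 Partitions

We begin with partitions, for which the loss can be computed one group at a time.

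### 5.1 A Single Approximate Group

A *ladder* of length $\ell$ is a sequence of types $B_1,\dots,B_\ell$ and campaigns $i_1,\dots,i_\ell$ such that $i_l\in B_l$, and $i_l\notin B_m$ whenever $m>l$.

**Lemma 1.** *For a partition $K$, the loss $L(K)$ is the length of the longest ladder whose types all lie in one group. The supremum over linear curves has the same value.*

To see the idea, let each type in a ladder be much rarer than the next one, and let its campaign be correspondingly more short of supply. With exact groups, all $\ell$ campaigns are served side by side. Once the types are merged, the campaigns have to take turns.

### 5.2 Number of Groups

**Proposition 1.** *Let $t$ be an integer with $0\le t<N$, and let $\Lambda=2^{N+t}/\binom{N+t}{t}$. The least number of groups in a partition with $L(K)\le t+1$ lies between $\Lambda/(2N)$ and $2N\Lambda$. Consequently, every partition with $M$ groups satisfies*
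$$L(K)\ge N-2\sqrt{N\ln(2NM)} .$$

Both results are proved in Appendix B.

### 5.3 Discussion

A single group has loss $N$, so a partition of subexponential size gains almost nothing in the worst case. A randomized grouping can do much better, because it can describe a different part of the type each time.

The argument for partitions does not extend to this case. A short random hash of the type already tells the types of any one ladder apart. We will therefore replace each rung of the ladder by a distribution over many types.

## 6 Structural Properties

Our first tool removes the requirements from the problem. For $p\in[0,\infty)^N$, let
$$\Phi(p)=\sum_B\max_{i\in B}F_B(p_i),\qquad \Phi_K(p)=\sum_g\max_{i}\sum_{B\ni i}K(g|B)F_B(p_i).$$
For volumes $w$ and weights $v\in[0,\infty)^N$, let
$$h(v)=\sum_Bw_B\max_{i\in B}v_i,\qquad h_K(v)=\sum_g\max_i\ v_i\sum_{B\ni i}K(g|B)w_B .$$

**Lemma 2.** *The loss $L(K,D)$ is the least $\alpha\ge1$ such that $\Phi(p)\le\alpha\Phi_K(p)$ for all $p$. For proportional curves, it is the least $\alpha\ge1$ such that $h(v)\le\alpha h_K(v)$ for all $v$.*

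In particular, the loss on proportional curves depends only on the volumes. Our second tool limits how well one group can serve a ladder of distributions.

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent bits with $P(X_i=1)=1/e$, and let $f:\{0,1\}^N\to[0,1]$. Put $z_0=Ef(X)$ and*
$$q_i=E[f(X)\mid X_1,\dots,X_{i-1},\,X_i=1],$$
*which is a function of $X_1,\dots,X_{i-1}$. Then, with $0\ln0=0$,*
$$E\max_iq_i\le(e-1)\,z_0\,(1-\ln z_0).$$

The maximum is taken over values that the martingale of $f$ could reach in its next step, whether or not it does. Both lemmas are proved in Appendix A.

## 7 Algorithms to Construct a Grouping

We use two random constructions. We bound the number of groups that they produce, and make no claim about running time.

### 7.1 Unknown Supply Curves

Here each group is named by a set of campaigns that all its requests match. Fix $s\in[1/N,1/2]$ and let
$$\rho=\frac1{2N}\exp\Big(-\frac{sN}{e(1-s)}\Big),\qquad m=\Big\lceil\frac{6N}{s^3\rho}\Big\rceil .$$
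For each $k\in[N]$, draw a list of $m$ independent uniform subsets of $[N]$ of size $\lceil sk\rceil$. Each list entry is a group. A request of type $B$ is placed uniformly at random in one of the entries of list $|B|$ that are subsets of $B$.

### 7.2 Known Proportional Supply Curves

Normalize the volumes to sum to one, and let $B$ be a random type with law $w$. Types of volume zero may be placed anywhere. Let $X_i$ be the indicator of $i\in B$, and let $\mu_i=EX_i$. Fix an integer $T$ with $2\log_2N+8\le T\le N$, and put
$$\tau=\tfrac14\sqrt{T/N},\qquad r=\tau/T .$$

We describe $B$ by a sequence of messages. The description uses a *seed* $\omega=(\omega_1,\dots,\omega_T)$ of independent uniform variables, which is independent of $B$. The initial message $\iota(B)$ is the member $i$ of $B$ with the smallest $\mu_i$, with ties broken by index. Let $\mathcal F_t$ be the history consisting of $\iota(B)$, the variables $\omega_1,\dots,\omega_t$, and the messages of rounds $1,\dots,t$. Round $t=1,\dots,T$ makes its random choices from $\omega_t$, as follows.

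1. Let $\pi_i=P(X_i=1\mid\mathcal F_{t-1})$. Call campaign $i$ *light* if $\pi_i\le\tau$.
2. Form a set $J$ by including each light campaign independently with probability $r$. Let $Z_t=\min(J\cap B)$, or $Z_t=0$ if the intersection is empty.
3. Let $x_i=P(Z_t=i\mid\mathcal F_{t-1})/r$, so that $x_i\le\tau$. If $x_i>0$, let $k_i\ge0$ be the integer with $2^{-k_i}\le x_i/\tau<2^{1-k_i}$. Give campaign $i$ an independent uniform binary string of length $k_i$ as its *label*.
4. Send the label of $Z_t$, or a special symbol if $Z_t=0$.

A message does not identify a campaign. Its length is chosen so that a campaign in $J$ with that label matches with probability of order at least $\tau$.

Encode the special symbol as $0$, and a label $y$ of length $k$ as $1^{k+1}0y$. For a fixed seed, let $K_\omega$ be the partition of types by their message sequences, except that all types whose $T$ rounds take more than $8T$ bits share one group. The code is prefix-free, so $K_\omega$ has at most $N2^{8T}+1$ groups.

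Finally, draw and fix $N^3$ seeds. The grouping $K$ picks one of them uniformly for each request. It records the index of that seed and the group of the request under the corresponding partition.

## 8 Results

### 8.1 General Supply Curves

Our main result is the following lower bound.

**Proposition 2.** *Let $N\ge1$ and $0<\varepsilon<1$.*

*a) For every grouping $K$ with $M$ groups there are linear supply curves $D$ such that*
$$L(K,D)\ge(1-\varepsilon)\frac{N}{e\ln(eM)} .\tag{2}$$

*b) There are continuous supply curves $D$, depending only on $N$ and $\varepsilon$, such that (2) holds for every $M$ and every grouping $K$ with $M$ groups.*

Part b) covers groupings that are designed with full knowledge of the supply curves. The next result shows that neither part can be improved asymptotically.

**Proposition 3.** *Let $1/N\le s\le1/2$. With positive probability, the construction of Section 7.1 gives a grouping with*
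$$M\le14N^6\exp\Big(\frac{sN}{e(1-s)}\Big)\qquad\text{and}\qquad L(K)\le\frac{1+s}{s(1-s)} .$$

Both propositions are proved in Appendix C. Choosing $s$ by $s/(1-s)=(e/N)\ln\big(M/(14N^6)\big)$ gives the following consequence.

**Corollary 1.** *If $\ln M/\ln N\to\infty$ and $\ln M/N\to0$, then the smallest worst-case loss of a grouping with $M$ groups is*
$$(1+o(1))\frac{N}{e\ln M}.$$

### 8.2 Known Proportional Supply Curves

Knowledge of the supply does help when all types face the same distribution of competing bids.

**Proposition 4.**

*a) If $3\le M\le2^N$, there are linear supply curves $D$ such that every grouping with $M$ groups has $L(K,D)\ge\frac15\sqrt{N/\ln M}$.*

*b) There is an absolute constant $c_0$ with the following property. If $N$ is sufficiently large and $N^{30}\le M\le2^N$, then for all proportional supply curves $D$ there is a grouping with $M$ groups and $L(K,D)\le c_0\sqrt{N/\ln M}$.*

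The proof is in Appendix D. Part b) allows arbitrary volumes, and therefore arbitrary correlations between the targeting criteria.

## 9 Practical Considerations

### 9.1 Size of the Loss

With 500 campaigns and $10^9$ groups, the worst-case cost ratio exceeds 8 for every grouping, and 260 for every partition. The instances behind these numbers have volumes of very different magnitudes. The instance of Proposition 4a) is much more regular, as every campaign matches a request independently with the same probability. It still forces $2^{\Omega(N)}$ groups for any constant loss.

### 9.2 Ways Around the Bounds

Both features of our definition matter. Suppose that the groups may be rebuilt for each $I$. For continuous curves, [11, Proposition 5] gives an optimal solution with one bid per campaign. Grouping requests by the campaign to which this solution allocates them gives $N+1$ groups and the optimal cost. However, this grouping presupposes a solution of the exact problem.

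Suppose instead that a group supplies a list of $k$ campaigns with bids, and that the DSP uses the first campaign that matches. By (1), the surplus at values $p$ is then at most $k\Phi_K(p)$. The first half of the proof of Lemma 2 shows that our lower bounds remain valid after division by $k$. They say nothing about a DSP that tests every request against all campaigns.

### 9.3 Benchmark

We compare with the true optimum $C(I;D)$ rather than with the closed-form bound of [11, Proposition 7], which need not be tight for discontinuous curves. For example, take two disjoint campaigns with $I_1=I_2=1$, $D_{\{1\}}\equiv3/2$ and $D_{\{2\}}(b)=\mathbf 1\{b\ge1\}$. The algorithm of [11] returns one component with bid 1, for which the bound is $1/2$. The optimal cost is 1. Our proofs do not rely on that formula.

## 10 Conclusions

We determined the loss caused by approximate targeting groups that are fixed before the impression requirements are known. For $\ln N\ll\ln M\ll N$, the best worst-case loss is $(1-o(1))N$ for partitions and $(1+o(1))N/(e\ln M)$ for randomized groupings. It is $\Theta(\sqrt{N/\ln M})$ if the supply curves are proportional and known. In all three cases a constant loss requires exponentially many groups.

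Two questions remain open. One is the leading constant in Proposition 4. The other is the exact exponential growth rate of the number of randomized groups needed for a fixed loss, such as 2.

## References

[1] A. Badanidiyuru, K. Bhawalkar and H. Xu. Targeting and signaling in ad auctions. *SODA*, 2018. arXiv:1708.00611.

[2] D. L. Burkholder. Explorations in martingale theory and its applications. *Lecture Notes in Mathematics* 1464, Springer, 1991.

[3] J. N. Cooper, R. B. Ellis and A. B. Kahng. Asymmetric binary covering codes. *J. Combin. Theory Ser. A* 100, 2002.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[5] S. Dughmi, N. Immorlica and A. Roth. Constrained signaling in auction design. *SODA*, 2014. arXiv:1302.4713.

[6] Z. Füredi and Z. Tuza. Hypergraphs without a large star. *Discrete Math.* 55, 1985.

[7] D. M. Kane, J. Nelson and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

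[8] R. J. Kinnear, R. R. Mazumdar and P. Marbach. Optimal real-time bidding policies for contract fulfillment in second price auctions. arXiv:2012.10001, 2020.

[9] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39, 1991.

[10] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.* 12, 1984.

[11] E. Tillberg, P. Marbach and R. Mazumdar. Optimal bidding strategies for online ad auctions with overlapping targeting criteria. arXiv:2004.07190, 2020.

[12] W. E. Walsh, C. Boutilier, T. Sandholm, R. Shields, G. Nemhauser and D. C. Parkes. Automated channel abstraction for advertising auctions. *AAAI*, 2010.

## Appendix A: Proofs for Section 6

### A.1 Proof of Lemma 2

Suppose that a $K$-strategy obtains the impression vector $y$ at cost $c$ under the curves $\alpha D$. By (1),
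$$p\cdot y-c\le\alpha\Phi_K(p).$$
Equality is attained by giving each group to a campaign $i$ that achieves the maximum in $\Phi_K(p)$, and bidding $p_i$. The same statements hold for the exact groups and $\Phi$.

Assume first that $C_K(I;\alpha D)\le C(I;D)$ for all $I$. Given $p$, let $I$ be the impression vector of an exact strategy that attains $\Phi(p)$. Then
$$p\cdot I-\alpha\Phi_K(p)\le C_K(I;\alpha D)\le C(I;D)\le p\cdot I-\Phi(p),$$
so $\Phi(p)\le\alpha\Phi_K(p)$.

Conversely, assume that $\Phi\le\alpha\Phi_K$. Let $\mathcal A\subseteq\mathbb R^{N+1}$ be the set of pairs $(y,c')$ such that some $K$-strategy obtains at least $y$ at cost at most $c'$ under $\alpha D$. This set is nonempty and convex. Take an exact strategy that obtains at least $I$ at cost $c$ under $D$. We claim that $(I,c)$ lies in the closure of $\mathcal A$.

If not, there is a pair $(p,\lambda)$ with
$$p\cdot I-\lambda c>\sup_{(y,c')\in\mathcal A}(p\cdot y-\lambda c').$$
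The set $\mathcal A$ is preserved when $y$ decreases or $c'$ increases, so $p\ge0$ and $\lambda\ge0$. As $c'\ge0$ on $\mathcal A$, the strict inequality survives a small increase of $\lambda$. We may therefore rescale to $\lambda=1$. This gives $\Phi(p)\ge p\cdot I-c>\alpha\Phi_K(p)$, a contradiction.

Now let $\alpha'>\alpha$ and $1<\theta\le\alpha'/\alpha$. For each $(y,c')\in\mathcal A$, the pair $(\theta y,\theta c')$ is achievable under $\alpha'D$. If $(y,c')$ is close enough to $(I,c)$, then $\theta y_i\ge I_i$ whenever $I_i>0$. Hence $C_K(I;\alpha'D)\le\theta c$. Letting $\theta\downarrow1$ and taking the infimum over exact strategies gives $C_K(I;\alpha'D)\le C(I;D)$. Thus $L(K,D)\le\alpha$.

For proportional curves, put $v_i=\int_0^{p_i}D_0(y)\,dy$. Then $\Phi(p)=h(v)$ and $\Phi_K(p)=h_K(v)$. This integral is continuous in $p_i$, starts at zero and is unbounded, so every $v\ge0$ arises. ∎

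### A.2 Proof of Lemma 3

Let $\beta=1/e$ and $\kappa=e-1$, so that $\beta\kappa=1-\beta$. Let $\varphi(y)=y(1-\ln y)$, which is increasing on $[0,1]$. For $z,m\ge0$ define
$$U(z,m)=\inf_{a\ge m,\ a>0}\,(a-\kappa z\ln a).$$
Unless $z=m=0$, the infimum is attained at $a=\max(m,\kappa z)$. Also $U(z,m)\ge U(z,0)=\varphi(\kappa z)$.

Put $z_i=E[f(X)\mid X_1,\dots,X_i]$, $m_0=0$ and $m_i=\max(m_{i-1},q_i)$. We show that $U(z_i,m_i)$ is a supermartingale.

Condition on $X_1,\dots,X_{i-1}$, and write $z=z_{i-1}$, $m=m_{i-1}$ and $q=q_i$. Then $z_i$ equals $q$ with probability $\beta$, and some $y\ge0$ otherwise, where
$$z=\beta q+(1-\beta)y .$$
If $z=0$, nothing changes in this step. Otherwise let $a=\max(m,\kappa z)$.

*Case $q\le a$.* Here $m_i\le a$, so $a$ is admissible in the definition of $U(z_i,m_i)$. Therefore
$$EU(z_i,m_i)\le a-\kappa z\ln a=U(z,m).$$

*Case $q>a$.* Here $m_i=q$. Since $q>\kappa z>z$, we have $y<z$, and so $\kappa y<q$. It follows that
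$$U(q,q)=\kappa q-\kappa q\ln(\kappa q),\qquad U(y,q)=q-\kappa y\ln q .$$
Using $1-\beta=\beta\kappa$ and $\ln\beta=-1$, we obtain
$$EU(z_i,m_i)=\beta\kappa q\,(2-\ln\kappa)-\kappa z\ln q=q\,\varphi(\beta\kappa)-\kappa z\ln q .$$
As $\beta\kappa\le\kappa z/q<1$, this is at most
$$q\,\varphi(\kappa z/q)-\kappa z\ln q=\varphi(\kappa z)\le U(z,m).$$

This proves the supermartingale property, so $EU(z_N,m_N)\le\varphi(\kappa z_0)$. Since $z_N,m_N\le1$, we have $m_N\le\max(m_N,\kappa z_N)\le\kappa$. Hence $U(z_N,m_N)\ge m_N-\kappa z_N\ln\kappa$, and
$$Em_N\le\varphi(\kappa z_0)+\kappa z_0\ln\kappa=\kappa z_0(1-\ln z_0).\qquad∎$$

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 1

Take a ladder of length $\ell$ in one group, and let $0<\delta<1$. Its types are distinct, and so are its campaigns. Set $w_{B_l}=\delta^{-l}$ and $v_{i_l}=\delta^l$, and let all other volumes and weights be zero. Then $h(v)\ge\ell$, while
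$$h_K(v)\le\max_l\sum_{m\le l}\delta^{l-m}\le\frac1{1-\delta}.$$
By Lemma 2, the linear curves with these volumes give loss at least $(1-\delta)\ell$.

For the converse, fix $D$ and $p$. Rank the campaigns by decreasing $p_i$, with ties broken by index. Within one group, let $i_1,\dots,i_\ell$ be the campaigns that rank first in some type, listed in rank order. Choosing such a type $B_l$ for each $i_l$ gives a ladder.

The types in which $i_l$ ranks first contribute at most $\sum_{B\ni i_l}F_B(p_{i_l})$ to $\Phi(p)$, where the sum is over the group. So the group contributes at most $\ell$ times as much to $\Phi(p)$ as to $\Phi_K(p)$. Lemma 2 completes the proof. ∎

### B.2 Proof of Proposition 1

*Lower bound.* We claim that a family of $k$-sets with no ladder of length $t+2$ has at most $\binom{k+t}{k}$ members. For $k=0$ this is clear. For $t=0$ it holds because two distinct $k$-sets form a ladder.

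For $k,t\ge1$, pick a member $B$ and a campaign $i\in B$. The members that avoid $i$ have no ladder of length $t+1$, since we could put $(B,i)$ in front of it. The members that contain $i$ become, after deleting $i$, a family of $(k-1)$-sets with no ladder of length $t+2$. By induction, the family has at most
$$\binom{k+t-1}{k}+\binom{k+t-1}{k-1}=\binom{k+t}{k}$$
members, which proves the claim.

By Lemma 1, a partition with loss at most $t+1$ therefore needs at least
$$\Lambda_k=\binom Nk\Big/\binom{k+t}{k}=\binom{N+t}{k+t}\Big/\binom{N+t}{t}$$
groups, for every $k\in[N]$. For $k=\lceil(N-t)/2\rceil$ the last numerator is a central binomial coefficient. Thus $\Lambda_k\ge\Lambda/(N+t+1)\ge\Lambda/(2N)$.

*Upper bound.* The last type of a ladder of length $\ell$ misses $\ell-1$ of the ladder's campaigns. So the $k$-subsets of a set of size at most $k+t$ contain no ladder of length $t+2$.

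If $k+t>N$, put all $k$-sets in one group. Otherwise, draw $\lceil N\Lambda_k\rceil$ independent uniform sets of size $k+t$. Each contains a given $k$-set with probability $1/\Lambda_k$. All $k$-sets are therefore covered with probability at least $1-2^Ne^{-N}>0$. Fix such a cover, and assign each $k$-set to one set that contains it. In total this uses at most $N+N\sum_k\Lambda_k\le2N\Lambda$ groups.

*Consequence.* By Lemma 1, $L(K)=t+1$ for an integer $0\le t<N$. Hoeffding's inequality for $N+t$ fair coins gives
$$\frac1\Lambda\le\exp\Big(-\frac{(N-t)^2}{2(N+t)}\Big)\le\exp\Big(-\frac{(N-t)^2}{4N}\Big).$$
Together with $\Lambda\le2NM$, this yields $t\ge N-2\sqrt{N\ln(2NM)}$. ∎

## Appendix C: Proofs of Propositions 2 and 3

### C.1 Proof of Proposition 2

Let $\delta=\varepsilon/2$, and identify subsets of $[N]$ with bit vectors. Extend $K$ to the empty set by an arbitrary distribution on the groups. Let $X$ be as in Lemma 3.

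*A family of instances.* For $x\in\{0,1\}^N$, let $\lambda_{l,x}$ be the law of $X$ given $X_1=x_1,\dots,X_{l-1}=x_{l-1}$ and $X_l=1$. This law is supported on nonempty sets. Define volumes and weights by
$$w^x=\sum_{l:\,x_l=0}\delta^{-l}\lambda_{l,x},\qquad v^x_i=\delta^i(1-x_i).$$
Let $h^x$ and $h^x_K$ be the values of $h$ and $h_K$ for this pair.

Every type in the support of $\lambda_{l,x}$ contains $l$. Hence $h^x$ is at least the number of zeros of $x$, and
$$Eh^X\ge(e-1)N/e .\tag{3}$$

Next let $q_{l,g}(x)=\sum_B\lambda_{l,x}(B)K(g|B)$. If $x_i=0$ and $l>i$, then no type in the support of $\lambda_{l,x}$ contains $i$. For all $i$ and $g$, it follows that
$$v_i^x\sum_{B\ni i}K(g|B)w^x_B\le\sum_{l\le i}\delta^{i-l}q_{l,g}(x)\le\frac1{1-\delta}\max_lq_{l,g}(x).$$
Apply Lemma 3 to $f=K(g|\cdot)$ for each $g$. The means $z_g=EK(g|X)$ form a probability vector, whose entropy is at most $\ln M$. Therefore
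$$Eh_K^X\le\frac{e-1}{1-\delta}\sum_gz_g(1-\ln z_g)\le\frac{(e-1)\ln(eM)}{1-\delta}.\tag{4}$$

*Part a).* Let $\alpha$ be the largest loss of $K$ on the finitely many linear instances with volumes $w^x$. By Lemma 2, $h^x\le\alpha h^x_K$ for all $x$. Taking expectations and using (3) and (4) gives $\alpha\ge(1-\delta)N/(e\ln(eM))$.

*Part b).* We place the instances in separate price ranges. List the pairs $(w^x,v^x)$ as $(w^k,v^k)$ for $k=1,\dots,2^N$, and define
$$D_B(b)=\sum_kW_k\,w^k_B\max(b-k,0).$$
The numbers $W_k>0$ are chosen successively, so large that
$$\sum_{l<k}W_l\,(k+1-l)^2\sum_Bw_B^l\le\delta W_k .$$
These curves are continuous and non-decreasing, and they do not depend on $K$ or $M$.

Let $x$ be the $k$-th vector, and set $p_i=k+\sqrt{v_i^k}\in[k,k+1]$. Then
$$2F_B(p_i)=W_kw_B^kv_i^k+\sum_{l<k}W_lw_B^l(p_i-l)^2 .$$
So $2\Phi(p)\ge W_kh^x$ and $2\Phi_K(p)\le W_k(h_K^x+\delta)$. By Lemma 2, $h^x\le L(K,D)(h^x_K+\delta)$ for all $x$. Taking expectations gives
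$$L(K,D)\ge\frac{1-\delta}{1+\delta}\cdot\frac N{e\ln(eM)},$$
which implies (2). ∎

### C.2 Proof of Proposition 3

Let $|B|=k$ and $t=\lceil sk\rceil$. An entry $Y$ of list $k$ is a subset of $B$ with probability
$$\rho_k=\prod_{l=0}^{t-1}\frac{k-l}{N-l}\ge\Big(\frac{(1-s)k}{N}\Big)^{sk+1}\ge\rho .$$
The last step uses $(1-s)k/N\ge1/(2N)$, and $k\ln(A/k)\le A/e$ for $A=N/(1-s)$. For each $i\in B$, we have $P(i\in Y\subseteq B)=\rho_kt/k\ge s\rho_k$.

By the Chernoff bounds, each of the following events has probability at most $\exp(-s^3m\rho/3)\le e^{-2N}$:

- more than $(1+s)m\rho_k$ entries of list $k$ are subsets of $B$;
- for a given $i\in B$, fewer than $(1-s)sm\rho_k$ entries of list $k$ contain $i$ and are subsets of $B$.

There are at most $(N+1)2^N<e^{2N}$ such events, so with positive probability none occurs. The grouping is then well defined. Moreover, for each $i\in B$, the entry chosen for a request of type $B$ contains $i$ with probability at least $\sigma=s(1-s)/(1+s)$.

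Fix $D$ and $p$, and rank the campaigns as in Appendix B.1. Give each group $Y$ to its first-ranked member. If $Y\subseteq B$ contains the first-ranked member of $B$, then that campaign also ranks first in $Y$. Hence $\Phi_K(p)\ge\sigma\Phi(p)$, and Lemma 2 gives $L(K)\le1/\sigma$.

The number of groups is $Nm\le7N^2/(s^3\rho)\le7N^5/\rho$, which is the stated bound. ∎

## Appendix D: Proof of Proposition 4

### D.1 Lower Bound

Let $k=\sqrt{N/\ln M}$, so that $1\le k\le N$. Let $X_1,\dots,X_N$ be independent bits with mean $1/k$, and set $w_B=P(X=B)$. Let $G$ be the group of $X$, with the empty set placed arbitrarily. Independently, let $S$ contain each campaign with probability $k/N$, and let $v$ be the indicator vector of $S$. Then
$$Eh(v)=1-(1-1/N)^N\ge1-1/e .$$

Fix $S$, a campaign $i\in S$ and a group $g$ of positive probability. The variational inequality for relative entropy gives
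$$P(X_i=1\mid G=g)\le \mathrm{KL}\big(P_{X_S|G=g}\,\big\|\,P_{X_S}\big)+\ln Ee^{X_i},$$
and the last term is at most $(e-1)/k$. Maximize over $i\in S$ and average over $g$. With $\mathcal I$ denoting mutual information, we get
$$h_K(v)\le\mathcal I(X_S;G)+(e-1)/k .$$

By the chain rule and the independence of the bits,
$$\mathcal I(X_S;G)\le\sum_{i\in S}\mathcal I(X_i;G\mid X_1,\dots,X_{i-1}).$$
The same sum over all $i\in[N]$ equals $\mathcal I(X;G)\le\ln M$. Hence
$$Eh_K(v)\le\frac kN\ln M+\frac{e-1}k=\frac ek .$$
By Lemma 2, the loss is at least $k(1-1/e)/e\ge k/5$. ∎

### D.2 Rare Events

For the upper bound we use the construction and notation of Section 7.2. The parameters satisfy
$$r\tau N=\frac1{16},\qquad \frac r\tau\le\frac18,\qquad \frac2N\le\tau\le\frac14,\qquad N2^{-T}\le\frac\tau{512}.$$
Fix weights $v$, and let $H=\max_{i\in B}v_i$ and $h=h(v)=EH$. Let $Q$ be the number of rounds with $Z_t=0$.

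**Lemma 4.** *Let $\mathcal E$ be either the event that $Q<T/2$, or the event that the $T$ rounds take more than $8T$ bits. Then $E[H\mathbf 1_{\mathcal E}]\le\tau h/512$.*

*Proof.* We first show that $P(\mathcal E\mid\iota(B))\le2^{-T}$.

In every round, $P(Z_t\ne0\mid\mathcal F_{t-1})=r\sum_ix_i\le1/16$. So $E[16^{T-Q}\mid\iota(B)]\le2^T$, and Markov's inequality handles the first event.

A label of length $k$ takes $2k+2$ bits. Given $\mathcal F_{t-1}$, such a label is sent with probability at most $rN\tau2^{1-k}=2^{-k-3}$. The length $\ell_t$ of the encoded message therefore satisfies
$$E[2^{\ell_t/4}\mid\mathcal F_{t-1}]\le2^{1/4}+\sum_{k\ge0}2^{-k-3}\,2^{(k+1)/2}<2 .$$
Markov's inequality for $2^{\sum_t\ell_t/4}$ handles the second event.

Now suppose that $\iota(B)=j$. Every $i\in B$ satisfies
$$v_i\,P(\iota(B)=j)\le v_i\mu_j\le v_i\mu_i\le h .$$
So $H\le h/P(\iota(B)=j)$ on this event. Summing over $j$ gives $E[H\mathbf 1_{\mathcal E}]\le N2^{-T}h\le\tau h/512$. ∎

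### D.3 Value of the Messages

**Lemma 5.** *For every $v$, we have $E_\omega h_{K_\omega}(v)\ge\tau h/50$.*

*Proof.* Let
$$u_t=\max_iv_iP(X_i=1\mid\mathcal F_t),\qquad V=Eu_T .$$
By Jensen's inequality, $Eu_t\le V$ for all $t$. The quantity $V$ is the mean value of $h_{K_\omega}(v)$ before the long message sequences are merged.

We bound $V$ from below by following an $\mathcal F_t$-measurable *candidate* campaign $j_t$. Let $R_t=v_{j_t}$ and $Y_t=R_tX_{j_t}$, so that $V\ge EY_T$. Initially there is no candidate, and $R_t=Y_t=0$ for as long as this remains so.

*The rule in round $t$.* Condition on $\mathcal F_{t-1}$, and define the threshold
$$\theta_t=4(R_{t-1}+u_{t-1}/\tau).$$
Every campaign with $v_i>\theta_t$ is light, because $v_i\pi_i\le u_{t-1}$. List the campaigns with $v_i>\theta_t$ and $x_i>0$ by decreasing weight. Let $S$ be the shortest initial segment with $\sum_{i\in S}x_i\ge1$, or the whole list if there is no such segment. Then $\sum_{i\in S}x_i\le2$. Put
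$$\Gamma_t=\sum_{i\in S}v_ix_i .$$
Let $A_i$ be the event that $i$ is the only member of $S\cap J$ whose label equals the message. On $A_i$ we set $j_t=i$. If no $A_i$ occurs, we keep the candidate.

*Step 1: a lower bound on $\Gamma_t$.* Choose in each type one member of largest weight. Let $y_i$ be the conditional probability that this member is $i$ and that $Z_t=0$. Then $\sum_iy_i\le1$. For light $i$,
$$y_i\le P\big(X_i=1,\ J\cap B\cap[i-1]=\emptyset\mid\mathcal F_{t-1}\big)=x_i .$$

It follows that $\sum_{i:v_i>\theta_t}v_iy_i\le\Gamma_t$. This is immediate if $S$ is the whole list. Otherwise, let $v'$ be the smallest weight in $S$. The terms outside $S$ then sum to at most
$$v'\Big(1-\sum_{i\in S}y_i\Big)\le\sum_{i\in S}v_i(x_i-y_i),$$
which gives the same bound. We conclude that
$$\Gamma_t\ge E[H\mathbf 1\{Z_t=0\}\mid\mathcal F_{t-1}]-\theta_t .\tag{5}$$

*Step 2: the effect of switching.* Given $\mathcal F_{t-1}$, the type $B$, the set $J$ and the labels are independent. The label of $i$ equals any given string with probability at most $2^{-k_i}\le x_i/\tau$. Given $B$ and $Z_t=i$, every other campaign lies in $J$ with probability at most $r$. So for $i\in S$, a union bound gives
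$$P(A_i,\,Z_t=i\mid\mathcal F_{t-1})\ge rx_i\Big(1-\frac r\tau\sum_{i'\in S}x_{i'}\Big)\ge\frac34\,rx_i .$$
If $A_i$ occurs with $Z_t\ne i$, then $i\in J$ and its label equals that of $Z_t$. Thus
$$P(A_i,\,Z_t\ne i\mid\mathcal F_{t-1},B)\le rx_i/\tau .$$

For the previous candidate $j$, if there is one, we obtain
$$P(A_i,\,X_j=1\mid\mathcal F_{t-1})\le rx_i(1+\pi_j/\tau).$$
Moreover, $R_{t-1}(1+\pi_j/\tau)\le\theta_t/4\le v_i/4$. Switching to $i$ therefore adds at least $\frac34rx_iv_i$ to the conditional mean of $Y_t$, and removes at most $\frac14rx_iv_i$. Also $P(A_i\mid\mathcal F_{t-1})\le2rx_i/\tau$. Summing over $i\in S$ gives
$$E[Y_t-Y_{t-1}\mid\mathcal F_{t-1}]\ge\frac r2\,\Gamma_t,\qquad E[R_t-R_{t-1}\mid\mathcal F_{t-1}]\le\frac{2r}\tau\,\Gamma_t .\tag{6}$$

*Step 3: summing over the rounds.* The first inequality in (6) gives $r\sum_tE\Gamma_t\le2V$. The second then gives $ER_t\le4V/\tau$, and so $E\theta_t\le20V/\tau$. By (5) and $rT=\tau$,
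$$2V\ge r\sum_tE\Gamma_t\ge rE[HQ]-20V .$$
Lemma 4 gives $E[HQ]\ge(T/2)(1-\tau/512)h$. Hence $V\ge\tau h/45$.

By Lemma 4 again, merging the long message sequences lowers the mean value by at most $\tau h/512$. Since $1/45-1/512>1/50$, the lemma follows. ∎

### D.4 One Grouping for All Weights

Campaigns with $\mu_i=0$ affect neither $h$ nor $h_K$, so we give them weight zero. Let $\mathcal V$ be the set of nonzero weight vectors for which every $v_i\mu_i$ is either zero or a power of two in $[1/(4N),1]$. Then $|\mathcal V|\le(\log_2N+4)^N$.

For $v\in\mathcal V$, the random variable $h_{K_\omega}(v)/h(v)$ lies in $[0,1]$ and has mean at least $\tau/50$. The ratio $h_K(v)/h(v)$ is the average of $N^3$ independent copies. By the Chernoff bound, it is below $\tau/100$ with probability at most
$$\exp(-N^3\tau/400)\le\exp(-N^2/200).$$
For large $N$, we can therefore fix the seeds so that $h_K(v)\ge\tau h(v)/100$ for all $v\in\mathcal V$.

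Now take any $v$ with $h(v)>0$, scaled so that $\max_iv_i\mu_i=1$. Then $h(v)\ge1$. Set to zero the weights with $v_i\mu_i<1/(2N)$, which lowers $h$ by at most $1/2$. Round the remaining products $v_i\mu_i$ down to powers of two. This yields $v'\in\mathcal V$ with $v'\le v$ and $h(v')\ge h(v)/4$. Hence
$$h_K(v)\ge h_K(v')\ge\tau h(v)/400 .$$
By Lemma 2, $L(K,D)\le400/\tau=1600\sqrt{N/T}$.

The number of groups is at most $N^3(N2^{8T}+1)\le2^{10T}$. Take $T=\lfloor(\log_2M)/10\rfloor$. For large $N$ and $N^{30}\le M\le2^N$, this choice satisfies $2\log_2N+8\le T\le N$. It gives at most $M$ groups and loss $O(\sqrt{N/\ln M})$, which proves Proposition 4b). ∎
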